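\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cW}{{\cal W}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Near-Optimal Backbone $k$-Trees in Near-Linear Time\\ for Nonnegative Weights and Sparse Pairwise Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The work of Ding et al.\ (2018) shows that, among Markov $k$-trees that contain a given linear backbone, one of minimum information loss can be found in time $O(n^{k+1})$. This paper removes $k$ from the exponent of $n$ in two settings, with an arbitrarily small error and no increase of tree width. First, given arbitrary nonnegative weights on $m$ sets of at most $k+1$ variables, we find a backbone $k$-tree whose uncovered weight is within a factor $1+\varepsilon$ of the minimum. The algorithm is deterministic and takes time $O((n+m)(\log^2 n+\varepsilon^{-c}))$, where $c$ and the hidden constant depend only on $k$. Second, for well-conditioned Gaussian distributions, and for associated binary distributions of bounded covariance norm, we learn a Markov backbone $k$-tree whose information loss exceeds that of the best one by at most $\varepsilon$ per variable. For fixed $k$ and $\varepsilon$, this takes $O(\log n)$ samples and time $n\,\mathrm{polylog}\,n$. More generally, under a sparse dependence condition of order $r$, $2\leq r\leq k$, the number of marginals that must be examined for a small constant error per variable is $n^{r-1}$, up to polylogarithmic factors.
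\end{abstract}

\section{Introduction}

We are interested in probabilistic systems whose random variables $X_1,\dots,X_n$ lie along a line, such as the residues of a biomolecule or the words of a text. Variables that are far apart on the line may still be strongly related. The joint distribution $P$ is too large to handle directly, so it is approximated by a distribution $P_G$ that factorizes over a graph $G$ of small tree width. The price of the approximation is the information loss $D_{KL}(P\parallel P_G)$.

Chow and Liu \cite{ChowLiu} found the best tree $G$ with one spanning tree computation. For tree width $k\geq 2$ the corresponding problem, that of a maximum spanning $k$-tree, is NP-hard \cite{Bern,Srebro}. Ding et al.\ \cite{Ding} showed that a linear structure restores tractability: if $G$ must contain the path $1,2,\dots,n$, called the {\it backbone}, then an optimal $k$-tree can be computed in time $O(n^{k+1})$. This is already $n^4$ for $k=3$, and each further unit of tree width costs another factor $n$. Dastjerdi and Cai \cite{DastjerdiCai} obtained the same bound for other retained subgraphs and argued, by a reduction from {\sc Clique}, that it is unlikely to be improved.

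Approximation has been studied mainly without the backbone. Karger and Srebro \cite{KargerSrebro} capture a fraction $1/(8^kk!(k+1)!)$ of the optimal weight, and Srebro \cite{Srebro} points out that it is much more demanding to approximate the {\it loss} when the model fits well. For the deletion of edges to reach small tree width, the known results include a ratio $O(\log n\log\log n)$ with relaxed width \cite{BRU}, and a ratio $3+\varepsilon$ on unweighted graphs of bounded degree \cite{GLLMW}. For sequences, sparse dynamic programming accelerates particular alignment and RNA folding recurrences \cite{EGGI,Mohl}. RNA folding without pseudoknots has an additive approximation in about quadratic time \cite{Saha}, and an almost linear time scheme for edit distance has recently been announced \cite{OpenAI}. The last two results take strings as input and concern one fixed pattern of interactions. We know of no earlier approximation scheme for backbone $k$-trees whose exponent is independent of $k$.

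In this paper, we give two such schemes for every fixed $k$. Both return a backbone $k$-tree and compete with the best backbone $k$-tree for the same $k$. First, for arbitrary nonnegative weights on $m$ sets of at most $k+1$ vertices, we approximate the minimum uncovered weight within $1+\varepsilon$ in time $O((n+m)(\log^2n+\varepsilon^{-c}))$, where $c$ depends on $k$ (Theorem~\ref{weights}). This includes the standard edge-weighted problem, with no condition on degrees or on the range of the weights. Second, we approximate the minimum information loss within an additive $\varepsilon n$ in time $n^{r-1}\mathrm{polylog}\,n$ for fixed $\varepsilon$, provided that dependence can be detected on sets of at most $r$ variables and that each variable lies in a bounded number of dependent sets (Theorem~\ref{learning}). Well-conditioned Gaussians, and associated binary distributions of bounded covariance norm, have $r=2$. For them the algorithm looks at only a vanishing fraction of the pairs of variables. We also prove that the exponent $r-1$ is optimal for algorithms that query marginals, when $r\leq k$, and that competing with unconstrained $k$-trees requires exponent $r$.

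Both schemes rest on one decomposition theorem. A state of the exact dynamic program is a union of a few backbone intervals, and the exponent arises because these intervals can be placed independently. We show that it suffices to keep the states whose intervals are tied together by many interactions, and that there are only linearly many of them. Several ingredients have precedents. Rounding a subproblem in proportion to its size is used in \cite{Arora,Saha}. Alignment algorithms for nonrepetitive strings exploit the fact that a block has few partners \cite{AndoniKrauthgamer,Kuszmaul}. Testing for tree width $k$ along a wider decomposition is due to \cite{LagergrenArnborg,BodlaenderKloks}. Repeated improvement, with an error proportional to the cost of the current solution, appears in \cite{GLLMW}.

Section 2 sets up the model and states the known facts that we use. Section 3 proves the decomposition theorem. Section 4 derives the two schemes and the lower bounds, and section 5 closes with some remarks.

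\section{Markov Backbone $k$-Tree Model}

Throughout, $k\geq2$ is fixed and $n>k$. We identify variables with their indices in $[n]=\{1,\dots,n\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the degree and coefficients of $\poly(\cdot)$, depend only on $k$. Arithmetic has unit cost and information is measured in nats. Distributions are either finite or nondegenerate Gaussian.

\subsection{Backbone $k$-Tree and Information Loss}

\begin{definition}\rm
A {\it $k$-tree} is a graph obtained from a $k$-clique by repeatedly adding a vertex joined to an existing $k$-clique. A {\it backbone $k$-tree} \cite{Ding} is a $k$-tree on $[n]$ that contains every {\it backbone edge} $\{v,v+1\}$.
\end{definition}

A graph $K$ is {\it chordal} if it has a {\it creation order}, in which the earlier neighbors $\pi(v)$ of each vertex $v$ form a clique. Any clique of a chordal graph can be placed first in such an order. All $k$-trees are chordal, and a creation order restricts to one for every induced subgraph $K[U]$.

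\begin{definition}\rm
Let $g$ be a set function with $g(\emptyset)=0$. The {\it score} of a chordal graph $K$ is
\begin{equation}
\label{score}
g[K]=\sum_{v}\big(g(\pi(v)\cup\{v\})-g(\pi(v))\big).
\end{equation}
\end{definition}

By M\"obius inversion, write $g(S)=\sum_{\emptyset\neq A\subseteq S}\mu(A)$. Then $g[K]$ is the sum of $\mu$ over all cliques of $K$, so it does not depend on the creation order.

Let $P_K=\prod_vP(X_v\mid X_{\pi(v)})$ for a chordal graph $K$ on $[n]$. The {\it total correlation} of a set $S$ is $g(S)=\sum_{v\in S}H(X_v)-H(X_S)$. For this function, the terms of (\ref{score}) are the mutual informations $I(X_v;X_{\pi(v)})$.

\begin{proposition}
\label{info}
{\rm \cite{Srebro,Ding}} If $g$ is the total correlation, then $D_{KL}(P\parallel P_K)=g([n])-g[K]$. Moreover, $P_K$ minimizes the divergence from $P$ among the distributions that factorize over the cliques of $K$. Hence $g[K]\leq g[G]$ for chordal graphs $K\subseteq G$ on $[n]$.
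\end{proposition}

\subsection{Separators and Types}

We use the following standard facts about tree width.

\begin{proposition}
\label{facts}
Let $s,q\geq1$ be fixed integers.
\begin{itemize}
\item[\rm (1)] {\rm \cite{Bodlaender}} In linear time one can test whether a graph with more than $s$ vertices has tree width $\leq s$ and, if so, extend it to an $s$-tree on the same vertices.
\item[\rm (2)] {\rm \cite{RobertsonSeymour,GLLMW}} In a graph of tree width $\leq s$ with nonnegative vertex weights of sum $W$, one can find in linear time at most $q(s+1)$ vertices whose removal leaves only components of weight at most $W/q$.
\item[\rm (3)] {\rm \cite[Chapter 11]{FlumGrohe}} Suppose that for every vertex set $Z$ of a graph, the removal of some set of at most $s$ vertices leaves at most $|Z|/2$ vertices of $Z$ in each component. Then the graph has tree width $\leq3s$.
\end{itemize}
\end{proposition}

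A {\it boundary} of a graph is an ordered list of some of its vertices. Two graphs with boundaries of equal length have the same {\it type} if, whenever the same third graph is glued to each along the boundary, both or neither of the results have tree width $\leq k$.

\begin{proposition}
\label{types}
{\rm \cite{LagergrenArnborg}} For every $k$ and every boundary length, there are finitely many types.
\end{proposition}

The type of a graph tells whether it has tree width $\leq k$. Types also compose. Let $K=K_1\cup\dots\cup K_h$, where any two parts share only vertices in the boundaries of both, and where each boundary vertex of $K$ is a boundary vertex of some part. Replacing one part by a graph of the same type preserves the type of $K$, by definition. So the type of $K$ is determined by the types of the parts and the pattern of equalities among the boundary vertices. When $h$ and the boundary lengths are $O(1)$, it is read from a fixed finite table.

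\section{Model Decomposition}

In this section we work on a line $[N]$ of {\it positions}, with the path $\Pi=1,2,\dots,N$. In one application the positions are the variables, and in the other each variable owns a run of positions. Let $s\geq 2$ be a constant depending only on $k$, and let $2\leq r\leq k+1$. We are given the following.

\begin{itemize}
\item A {\it scaffold} $\Gamma$. This is a graph on $[N]$ that contains $\Pi$ and has tree width and maximum degree at most $s$.
\item A family $\cH$ of subsets of $[N]$ of sizes between $2$ and $r$. Each position lies in at most $\Delta$ of them, where $\Delta\geq1$.
\item An accuracy $\gamma\in(0,1)$.
\end{itemize}

We shall decompose an unknown graph of small tree width. A few members of $\cH$ may be sacrificed in the process, but no edge of the scaffold may be.

\subsection{Cells, Blocks and Segments}

\begin{definition}\rm
A {\it cell} is a pair $(U,T)$ with $T\subseteq U\subseteq[N]$ and $U\neq\emptyset$, where $T$ contains every position of $U$ that has a $\Pi$-neighbor outside $U$. The elements of $T$ are its {\it terminals}. A {\it rule} for $(U,T)$ is a list of {\it child} cells $(U_i,T_i)$ such that the sets $U_i$ partition $U$ and $T\cap U_i\subseteq T_i$.
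\end{definition}

Note that $U$ consists of at most $|T|+1$ maximal intervals.

\begin{definition}\rm
A {\it system} is a collection of cells with $O(1)$ terminals each, arranged in levels. The top level contains the {\it root} $([N],\emptyset)$, and the cells of level $0$ are {\it leaves}. Each cell of level $j+1$ has a possibly empty list of rules, each with $O(1)$ children on level $j$. The {\it size} of the system is its number of cells and rules.

A {\it derivation} chooses a rule for the root, then for each child, and so on down to the leaves. It {\it fits} a graph $G'$ on $[N]$ if each of its cells $(U,T)$ does, meaning that every common edge of $\Gamma$ and $G'$ with exactly one end in $U$ has that end in $T$.
\end{definition}

The leaves of a derivation partition $[N]$. Our cells will be assembled from a hierarchical partition of the scaffold.

\begin{lemma}
\label{blocks}
Let $L=\lceil\log_2N\rceil$. In time $O(N\log N)$ one can compute partitions $\cB_L=\{[N]\},\cB_{L-1},\dots,\cB_0$ of $[N]$ into {\rm blocks}, with the following properties. A block of $\cB_j$ has at most $2^j$ positions and is left by $O(1)$ edges of $\Gamma$. A block of $\cB_{j+1}$ is a union of $O(1)$ blocks of $\cB_j$. Finally, $|\cB_j|=O(N/2^j)$.
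\end{lemma}

\begin{proof}
Put $\beta=8s(s+1)$. We maintain that at most $\beta$ edges leave each block. A block $B\in\cB_{j+1}$ with $|B|\leq2^j$ is kept in $\cB_j$. Otherwise, apply Proposition~\ref{facts}(2) twice to $\Gamma[B]$, with $q=2$. This gives a set $S$ of at most $4(s+1)$ positions such that each component of $\Gamma[B]-S$ has at most half of the positions of $B$ and meets at most half of the edges leaving $B$. Replace $B$ by these components and the singletons of $S$.

At most $\beta/2+s|S|\leq\beta$ edges leave a new block. Since $\Gamma$ is connected, each component has an edge to $S$ or out of $B$, so there are $O(1)$ components. At most $N/2^j$ blocks are split, which gives $|\cB_j|\leq|\cB_{j+1}|+O(N/2^j)$. Each level takes linear time.
\end{proof}

A {\it segment} of level $j$ is a maximal interval inside a block of $\cB_j$. A {\it portal} of level $j$ is an end of an edge of $\Gamma$ between two blocks of $\cB_j$. Portals of level $j+1$ are portals of level $j$, and there are $O(N/2^j)$ segments of level $j$. Fix an integer $a=O(1)$ that bounds the number of edges leaving a block, the number of segments of a block, and the number of level $j$ segments in a level $j+1$ segment.

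\subsection{A System of Linear Size}

For a sufficiently large constant $C$, put
\[
M=\lceil C\Delta/\gamma\rceil,\quad M_j=(j+1)^2M,\quad \theta_j=\frac{2^j}{M_j^{\,r+1}},\quad \sigma=(4a+2)(s+1),\quad t=2\sigma a.
\]

\begin{definition}\rm
The level $j$ {\it trace} of $e\in\cH$ is the set of level $j$ segments that $e$ meets. A trace is {\it heavy} if it is the trace of at least $\theta_j$ members of $\cH$, and {\it visible} if it is the trace of at least $\theta_j/4$ members.
\end{definition}

The system has two kinds of cells.

\vspace{2mm}
\noindent{\bf Block cells.} Let $Y$ be a nonempty union of segments of one block of $\cB_j$. Then $Y$, with the level $j$ portals in $Y$ as terminals, is a {\it block cell} of level $j$. If $j\geq1$, it has one rule, whose children are the block cells of the nonempty sets $Y\cap B$, $B\in\cB_{j-1}$. There are $O(N)$ block cells in all.

\vspace{2mm}
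\noindent{\bf Main cells.} In a {\it main cell} $(U,T)$ of level $j$, the set $U$ is a union of at most $M_j$ segments of level $j$, and $T$ consists of at most $t$ portals of level $j$. Main cells are generated downwards from the root, which has level $L$, and duplicates are merged.

To expand a main cell $(U,T)$ of level $j+1$, we first obtain a list $\cW$ of level $j$ traces inside $U$. The list is {\it valid} if it contains every heavy trace inside $U$ and contains only visible traces. Two level $j$ segments of $U$ are {\it linked} if $\Gamma$ has an edge between them or they lie in a common trace of $\cW$. A candidate rule is formed as follows.
\begin{enumerate}
\item Choose at most $\sigma$ blocks of $\cB_j$ that meet $U$. Call them {\it frozen}, and let $F$ be their union.
\item Partition the maximal intervals of $U\setminus F$ into {\it groups}, with unions $U_1,\dots,U_h$. Let $T_i$ consist of the positions of $U_i$ that are in $T$ or have a $\Gamma$-neighbor in $F$.
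\item The children are the block cells of $U\cap B$ for the frozen blocks $B$, and the main cells $(U_i,T_i)$.
\end{enumerate}
The rule is kept, and its children are generated, if for every $i$ we have $|T_i|\leq t$, the set $U_i$ has at most $M_j$ segments, and these segments are connected by the links among them.

Each $(U_i,T_i)$ is indeed a cell, because a $\Pi$-neighbor of $U_i$ outside $U_i$ lies outside $U$ or in $F$. Its terminals are portals of level $j$. The set $U\setminus F$ has at most $t+1+\sigma a$ maximal intervals. Hence a rule has $O(1)$ children, and $(U,T)$ has $\poly(M_j)$ candidate rules.

\begin{lemma}
\label{size}
If the lists used are valid, there are at most $(N/2^j)\,\poly(M_j)$ main cells of level $j$, and the system has size at most $N\,\poly(M)$.
\end{lemma}

\begin{proof}
Join two level $j$ segments if $\Gamma$ has an edge between them or they lie in a common visible trace. A segment has at most $2a$ neighbors of the first kind. It meets at most $2^j\Delta$ members of $\cH$, so it lies in at most $4\Delta M_j^{r+1}$ visible traces. As $\Delta\leq M_j$, the resulting graph has maximum degree $\poly(M_j)$.

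The segments of a main cell induce a connected subgraph. So its at most $t+1$ maximal intervals can be listed in such a way that each one after the first contains a neighbor of a segment of an earlier one. There are $O(M_jN/2^j)$ choices for the first interval. A later interval is specified by an earlier segment, a neighbor of that segment, and the numbers of segments by which the interval extends to the left and right of this neighbor. This gives $\poly(M_j)$ choices. There are at most $(aM_j+1)^t$ choices for $T$. The first claim follows. The second follows because $\sum_j(j+1)^c2^{-j}$ converges for every constant $c$.
\end{proof}

\begin{lemma}
\label{existence}
Suppose the lists are valid. For every graph $G'\supseteq\Pi$ on $[N]$ of tree width $\leq s$, there is a derivation that fits $G'$ and in which all but at most $\gamma N$ of the members of $\cH$ that are cliques of $G'$ lie inside a leaf.
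\end{lemma}

\begin{proof}
The root fits $G'$. Let $(U,T)$ be any cell of level $j+1$ that fits $G'$, and let $B\in\cB_j$ meet $U$. A common edge of $\Gamma$ and $G'$ that leaves $U\cap B$ either leaves $B$ or leaves $U$ from a terminal. In both cases it starts at a portal of level $j$. So the block cell of $U\cap B$ fits $G'$, and we only need to choose rules for main cells.

Let $(U,T)$ be a main cell of level $j+1$ that fits $G'$. It contains at most $aM_{j+1}\leq4aM_j$ segments of level $j$. If it contains at most $M_j$, put $S=\emptyset$. Otherwise apply Proposition~\ref{facts}(2) to $G'$ twice: with $q=4a$ to the first positions of these segments, and with $q=2$ to $T$. This gives a set $S$ with $|S|\leq\sigma$ such that each component of $G'-S$ contains at most $M_j$ of those first positions and at most $t/2$ elements of $T$.

Freeze the blocks of $\cB_j$ that meet $S\cap U$. Since $\Pi\subseteq G'$, each maximal interval of $U\setminus F$ lies in one component of $G'-S$. Collect the intervals of each component into a {\it class}. A class has at most $M_j$ segments. Split each class into its connected components under the links, and take these as the groups. Consecutive segments are linked, so a group is a union of maximal intervals. If $S=\emptyset$, then $T_i\subseteq T$. Otherwise $|T_i|\leq t/2+\sigma a=t$. Therefore this rule is kept.

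To see that $(U_i,T_i)$ fits $G'$, take a common edge $uv$ of $\Gamma$ and $G'$ with $u\in U_i$ and $v\notin U_i$. If $v\notin U$ or $v\in F$, then $u\in T_i$. No other case is possible: for $v\in U\setminus F$, the edge of $G'$ would put $u$ and $v$ in one class, and the edge of $\Gamma$ would then put them in one group.

Now let $e\in\cH$ be a clique of $G'$ that is not inside a leaf. Consider the last main cell of the derivation that contains $e$, say on level $j+1$. There are two cases.

\vspace{1mm}
\noindent{\bf Case 1}. The set $e$ meets a frozen block of that cell. The main cells of level $j+1$ that freeze a block are disjoint, and each has more than $M_j$ segments of level $j$. So there are $O(N/(2^jM_j))$ of them. Each accounts for at most $\sigma2^j\Delta$ sets $e$, for a total of $O(\Delta N/M_j)$.

\vspace{1mm}
\noindent{\bf Case 2}. The set $e$ lies in $U\setminus F$. Being a clique of $G'$, it lies in one class. It does not lie in one group, so its trace is not in $\cW$ and is not heavy. There are $O(N/2^j)$ classes on this level, and each contains at most $M_j^r$ traces. The total is $O(N/2^j)\cdot M_j^r\theta_j=O(N/M_j)$.

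\vspace{1mm}
Summing over $j$ gives $O(\Delta N/M)$, which is at most $\gamma N$ when $C$ is large enough.
\end{proof}

It remains to produce valid lists quickly.

\begin{theorem}
\label{decomposition}
A system of size $N\,\poly(\Delta/\gamma)$, with leaves of $O(\Delta/\gamma)$ positions, that satisfies the conclusion of Lemma~\ref{existence} can be constructed
\begin{itemize}
\item[\rm (1)] deterministically in time $N\log N\cdot\poly(\Delta/\gamma)$, if $\cH$ is given as a list;
\item[\rm (2)] with probability at least $0.99$ in time $N^{r-1}\poly(\Delta\gamma^{-1}\log N)$, if $\cH$ is given by a membership test of unit cost.
\end{itemize}
\end{theorem}

\begin{proof}
Segments of level $0$ are single positions, so a leaf has at most $M$ positions. The $\Gamma$-adjacencies between segments are tabulated in time $O(N)$ per level. Given valid lists, each candidate rule is checked in time $\poly(M_j)$, and duplicate cells are merged by sorting. By Lemma~\ref{size}, all of this takes time $N\log N\cdot\poly(M)$.

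For (1), on each level we compute and radix sort the traces of all members of $\cH$, in time $O(\Delta N)$. We store with each segment the heavy traces that contain it, and read the lists from these records.

For (2), let $\lambda=C'\Delta\ln(NM)$ for a large constant $C'$. To expand a cell $(U,T)$ of level $j+1$, select each position of $U$ independently with probability $p=\min\{1,\lambda/\theta_j\}$. For each selected $v$, test all subsets of $U$ of size at most $r$ whose least element is $v$. Put a trace in $\cW$ if at least $p\theta_j/2$ of the members found have that trace.

If $p=1$, the list is valid. Otherwise the count for a trace is a sum of independent variables with values in $[0,\Delta]$. Its mean is at least $\lambda$ for a heavy trace and below $\lambda/4$ for a trace that is not visible, while the threshold is $\lambda/2$. By the Chernoff bound, an error has probability at most $\exp(-\lambda/(12\Delta))$. Lemma~\ref{size} applies to the cells generated before the first error, so at most $N\,\poly(M)$ traces are decided up to that point. Hence no error occurs, with probability at least $0.995$.

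We have $|U|\leq\min\{N,2^{j+1}M_{j+1}\}$. So the expected number of selected positions is at most $\lambda\,\poly(M_j)$, and each costs $O(|U|^{r-1})=O(2^jM_jN^{r-2})$ tests. Multiply by the number $(N/2^j)\,\poly(M_j)$ of cells and sum over $j<L$. The expected work up to the first error, or to the end, is $N^{r-1}\poly(M\log N)$. We stop if the work exceeds $200$ times this bound, and Markov's inequality completes the proof.
\end{proof}

\subsection{Optimization over a System}

Different cells of a derivation are solved separately, but their graphs must together have tree width $\leq k$. Types enforce this constraint exactly.

Let $o:[N]\to[n]$ be a nondecreasing surjection, which gives each position an {\it owner}. Let $\cE$ be a family of disjoint cliques of $\Gamma$ with nonnegative weights $w$. For each leaf with position set $U$, let $g_U$ be a set function on the subsets of $o(U)$ of size at most $k+1$.

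\begin{definition}\rm
A {\it solution} consists of a derivation, a backbone $k$-tree $G$, a chordal subgraph $K_U\subseteq G$ on $o(U)$ for each leaf $U$ of the derivation, and a family $\cE'\subseteq\cE$. For every $e\in\cE'$, we require that $o(e)$ be a clique of $G$ and that $e$ lie inside no leaf. The {\it value} of the solution is
\[
\sum_Ug_U[K_U]+w(\cE').
\]
The solution is {\it regular} if each $K_U$ contains the backbone edges inside $o(U)$, and if $e\cap U\subseteq T$ whenever $e\in\cE'$ and $(U,T)$ is a cell of the derivation with $e\not\subseteq U$.
\end{definition}

The leaves are handled by the exact dynamic program of \cite{Ding}, with types added.

\begin{lemma}
\label{leaf}
Let $V\subseteq[n]$ be a union of $O(1)$ intervals, with a boundary of $O(1)$ vertices. Consider the chordal graphs $K$ on $V$ of tree width $\leq k$ that contain the backbone edges inside $V$. With $\poly(|V|)$ operations and evaluations of $g$, one can find such a graph of maximum score $g[K]$ for every type that occurs.
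\end{lemma}

A proof is given in Appendix A.

\begin{lemma}
\label{dp}
Suppose a system of size $Z\geq N$, with leaves of at most $M$ positions, has a regular solution. With $Z\,\poly(M)$ operations and evaluations of the functions $g_U$, one can find a solution whose value is at least that of every regular solution.
\end{lemma}

\begin{proof}
For each cell $(U,T)$ we keep a table. An entry is a graph on $o(U)$, with boundary $o(T)$ in increasing order, together with a value. We keep one entry of largest value for each type. Lemma~\ref{leaf} gives the tables of the leaves.

For a rule with children $(U_i,T_i)$, choose one entry $K_i$ for each child. Also choose any subfamily of the $O(1)$ sets $e\in\cE$ that lie inside $\bigcup_iT_i$ but inside no single $U_i$. Let $K_0$ be the graph on $o(\bigcup_iT_i)$ formed by the backbone edges among these vertices and a clique on $o(e)$ for each chosen $e$. All its vertices count as boundary vertices. The new entry is the union of $K_0$ and the graphs $K_i$. Its value is the sum of the values of the children and the weights of the chosen sets.

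The positions of a vertex form an interval. So a vertex that owns positions both inside and outside $U_i$ belongs to $o(T_i)$. The parts therefore overlap only in their boundaries, and the new type is found by table lookup. By Proposition~\ref{types}, a rule takes $O(1)$ time when entries are stored by pointers.

At the root, take the best entry of tree width $\leq k$. It contains every backbone edge, because two consecutive positions either share a leaf or are terminals of different children in some rule. Extending it to a $k$-tree gives a solution of the recorded value.

Now consider a regular solution. Each $e\in\cE'$ may be chosen at the rule that splits it, by regularity. With these choices and the graphs $K_U$, the construction above assembles a subgraph of $G$ that has the value of the solution. By induction from the leaves, the table of each cell of the derivation has an entry of the same type as the graph assembled there, and of at least its value. At the root this type has tree width $\leq k$.
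\end{proof}

\section{Efficient Computation of Backbone $k$-Trees}

\subsection{Efficient Optimization with Nonnegative Weights}

\begin{definition}\rm
Let $\cA$ be a family of $m$ subsets of $[n]$, of sizes between $2$ and $k+1$, with weights $w(A)\geq0$. The {\it uncovered weight} $\ell(G)$ is the total weight of the sets in $\cA$ that are not cliques of $G$. Its minimum over backbone $k$-trees is $\ell^*$.
\end{definition}

Minimizing $\ell$ is the maximum hypertree problem of \cite{KargerSrebro} with a retained backbone. Degrees and weights are unbounded here, so we first spread each vertex over many positions.

Suppose each $A\in\cA$ is assigned some number of {\it copies} $(A,1),(A,2),\dots$. Each vertex $v$ owns a dummy position, followed by one position $(v,A,i)$ for each copy $(A,i)$ with $v\in A$. These are sorted by the lexicographic order of $A$, written as an increasing sequence, and then by $i$. Concatenating the lists of $v=1,\dots,n$ gives the line $[N]$. We identify a copy with the set of its positions. For a backbone $k$-tree $G$, let $\widehat G$ consist of $\Pi$ and a clique on every copy of every set $A$ that is a clique of $G$. Its maximum degree is at most $k+2$.

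\begin{lemma}
\label{ports}
The tree width of $\widehat G$ is bounded by a function of $k$.
\end{lemma}

\begin{proof}
We verify the condition of Proposition~\ref{facts}(3) for a set $Z$ of positions. Let the weight of a vertex $v$ be the number of positions in $Z$ that are the dummy of $v$ or belong to a copy of a set containing $v$. The total weight is at most $(k+1)|Z|$. So there is a set $S$ of $O(1)$ vertices such that every component of $G-S$ has weight at most $|Z|/2$. Call the maximal intervals of $[n]\setminus S$ {\it gaps}. Each gap lies in one component, because $G$ contains the backbone.

The {\it signature} of a set $A\subseteq S$ is $A$ itself. If $A\not\subseteq S$, let $x=\min(A\setminus S)$. The signature then consists of the elements of $A$ before $x$ and the gap that contains $x$. There are $O(1)$ signatures, and the sets with a given signature are consecutive in lexicographic order. For each $v\in S$, remove from $\widehat G$ the dummy of $v$ and the first and last position of each run of positions of $v$ with equal signature. This removes $O(1)$ positions. Label the others as follows.
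\begin{itemize}
\item A position with owner $v\notin S$ gets the component of $G-S$ that contains $v$.
\item A position $(v,A,i)$ with $v\in S$ and $A\not\subseteq S$ gets the component that contains the gap in the signature of $A$.
\item A position $(v,A,i)$ with $A\subseteq S$ gets the label $A$.
\end{itemize}

Every remaining edge joins equal labels. Indeed, a remaining edge of $\Pi$ either lies inside one run or has both owners in one gap. For an edge inside a copy of $A$, the set $A$ is a clique of $G$, so $A\setminus S$ is empty or lies in one component.

A position of $Z$ labeled by a component contributes to the weight of that component. So at most $|Z|/2$ positions of $Z$ have any one such label. For each of the $O(1)$ labels $A\subseteq S$, also remove a median copy of $A$, chosen so that the earlier copies and the later copies each contain at most $|Z|/2$ positions of $Z$. Edges with label $A$ join equal or consecutive copies, so this separates the earlier copies from the later ones. Every component now contains at most $|Z|/2$ positions of $Z$.
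\end{proof}

We now take a known solution as the scaffold. Only the weight that this solution misses is then exposed to error.

\begin{lemma}
\label{improve}
Given a backbone $k$-tree $G_0$ and $\alpha\in(0,1)$, one can find a backbone $k$-tree $G_1$ with $\ell(G_1)\leq\ell^*+\alpha\,\ell(G_0)$ in time $(n+m)\log n\cdot\poly(1/\alpha)$.
\end{lemma}

\begin{proof}
Assume $\ell_0=\ell(G_0)>0$ and put $u=\alpha\ell_0/(2(n+m))$. A set $A$ that is a clique of $G_0$ gets one {\it old} copy, of weight $w(A)$. Every other set gets $\lfloor w(A)/u\rfloor$ {\it new} copies, of weight $u$. The rounding discards weight at most $mu\leq\alpha\ell_0/2$. There are at most $2(n+m)/\alpha$ new copies, so
\[
N\leq3(k+1)(n+m)/\alpha\qquad\mbox{and}\qquad Nu\leq3(k+1)\ell_0/2.
\]

Let $s\geq k+2$ be a bound from Lemma~\ref{ports}. Apply Theorem~\ref{decomposition}(1) with $\Gamma=\widehat G_0$, with $\cH$ the family of new copies, and with $r=k+1$, $\Delta=1$ and $\gamma=\alpha/(3(k+1))$. Then apply Lemma~\ref{dp}, where $\cE$ is the family of old copies and $g_U(S)$ is the weight of all copies $e\subseteq U$ with $o(e)\subseteq S$. Thus $g_U[K]$ is the weight of the copies inside $U$ whose owners form a clique of $K$.

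Let $G^*$ be optimal, and take the derivation that Lemma~\ref{existence} gives for $\widehat{G^*}$. Put $K_U=G^*[o(U)]$. Let $\cE'$ consist of the old copies of cliques of $G^*$ that lie inside no leaf. These are cliques of both $\Gamma$ and $\widehat{G^*}$. Since the derivation fits $\widehat{G^*}$, we have a regular solution. Its value counts every copy of every clique of $G^*$, except for at most $\gamma N$ new copies. These weigh at most $\gamma Nu\leq\alpha\ell_0/2$. So the value is at least $w(\cA)-\ell^*-\alpha\ell_0$.

The solution found by Lemma~\ref{dp} has at least this value. Let $G_1$ be its $k$-tree. The value counts only copies of cliques of $G_1$, each at most once, so it is at most $w(\cA)-\ell(G_1)$. Finally, $m\leq n^{k+1}$ gives $\log N=O(\log(n/\alpha))$, and the time bound follows.
\end{proof}

We are ready for the first main theorem.

\begin{theorem}
\label{weights}
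For every fixed $k\geq2$ there are a constant $c$ and a deterministic algorithm that, given nonnegative weights on $m$ sets of at most $k+1$ vertices and $\varepsilon\in(0,1)$, finds a backbone $k$-tree $G$ with
\[
\ell(G)\leq(1+\varepsilon)\,\ell^*
\]
in time $O((n+m)(\log^2n+\varepsilon^{-c}))$.
\end{theorem}

\begin{proof}
Sort $\cA$ by decreasing weight. By binary search and Proposition~\ref{facts}(1), find the longest prefix whose cliques, together with the backbone, form a graph of tree width $\leq k$. Extend that graph to a $k$-tree $G_0$. If the prefix is all of $\cA$, we are done. Otherwise let $w_0$ be the weight of the next set. Every backbone $k$-tree misses that set or an earlier one, so $\ell^*\geq w_0$ and $\ell(G_0)\leq mw_0\leq m\ell^*$.

Apply Lemma~\ref{improve} $\lceil\log_2m\rceil$ times in succession with $\alpha=1/2$. The uncovered weight drops to at most $2\ell^*+\ell(G_0)/m\leq3\ell^*$. One more application, with $\alpha=\varepsilon/3$, brings it to at most $(1+\varepsilon)\ell^*$. The total time is $O((n+m)(\log^2n+\varepsilon^{-c'}\log n))$ for a constant $c'$, and $\varepsilon^{-c'}\log n\leq\varepsilon^{-2c'}+\log^2n$.
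\end{proof}

For diagonally dominant Gaussians, this yields a multiplicative bound on the information loss itself.

\begin{corollary}
\label{dominant}
Let $P$ be Gaussian with a given precision matrix $\Theta$ that has $m$ nonzero entries, unit diagonal, and off-diagonal absolute row sums at most $\rho<1$. In the time of Theorem~\ref{weights}, one can find a backbone $k$-tree whose information loss is at most $(1+\varepsilon)(1+\rho)(1+2\rho)/(1-\rho)^2$ times the minimum over backbone $k$-trees.
\end{corollary}

\begin{proof}
Use the weights $w(\{i,j\})=\Theta_{ij}^2$. For a backbone $k$-tree $G$, let $E$ agree with $\Theta$ on the pairs of distinct nonadjacent vertices and be zero elsewhere. Put $x=\|E\|_F^2=2\ell(G)$ and $D=D_{KL}(P\parallel P_G)$. It suffices to prove
\[
\frac{x}{4(1+\rho)(1+2\rho)}\leq D\leq\frac{x}{4(1-\rho)^2}.
\]

Assume that all means are zero. For $z\in[0,1]$, the eigenvalues of $\Theta-zE$ are at least $1-\rho$. Let $\phi(z)$ be the divergence from $P$ to the Gaussian with this precision matrix. Then $\phi(0)=\phi'(0)=0$ and $\phi''(z)=\frac12\tr\big(((\Theta-zE)^{-1}E)^2\big)\leq x/(2(1-\rho)^2)$. Proposition~\ref{info} gives $D\leq\phi(1)$, and the upper bound follows.

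For the lower bound, put $Y=\Theta^{1/2}E\Theta^{1/2}$ and $y=1/((1+\rho)(1+2\rho))$. Then $\tr\,Y=x$ and $\|Y\|_F^2\leq(1+\rho)^2x$, and the eigenvalues of $yY$ are at least $-b$, where $b=\rho/(1+2\rho)$. Let $Q$ be the Gaussian with covariance $\Theta^{-1}+yE$. The precision matrix of $P_G$ vanishes on the support of $E$, so
\[
0\leq D_{KL}(Q\parallel P_G)=D-\tfrac12\ln\det(I+yY).
\]
Since $\ln(1+z)\geq z-z^2/(2(1-b))$ for $z\geq-b$, and $y(1+\rho)^2=1-b$, we obtain $D\geq\frac12(yx-yx/2)=yx/4$.
\end{proof}

\subsection{Efficient Learning under Sparse Dependence}

When $P$ is known through samples, there is no list of interactions to start from, and testing all pairs would already take quadratic time. In this subsection $g$ is the total correlation. For a set $e$ of at least two variables, let $d(e)$ be the minimum of $I(X_A;X_{e\setminus A})$ over its nonempty proper subsets $A$. For a pair, this is the mutual information.

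\begin{definition}\rm
\label{sparse}
Let $2\leq r\leq k+1$, $\Delta\geq1$ and $\delta,\varepsilon\in(0,1)$. The distribution $P$ is {\it $(r,\Delta,\delta,\varepsilon)$-sparse} if the following hold.
\begin{itemize}
\item[(a)] Each variable lies in at most $\Delta$ sets $e$ with $|e|\leq r$ and $d(e)>\delta$.
\item[(b)] Let $A,A'$ be disjoint, with $|A|+|A'|\leq k+1$. If $d(e)\leq3\delta$ for every $e\subseteq A\cup A'$ of size at most $r$ that meets both sets, then $I(X_A;X_{A'})\leq\varepsilon$.
\item[(c)] $g(S)\leq\Delta$ whenever $|S|\leq k+1$.
\end{itemize}
\end{definition}

The definition does not mention the order of the variables, and it does not require $P$ to be close to any Markov $k$-tree. Let $D^*$ be the minimum of $D_{KL}(P\parallel P_G)$ over backbone $k$-trees. The following is our second main theorem.

\begin{theorem}
\label{learning}
Let $P$ be $(r,\Delta,\delta,\varepsilon)$-sparse, with known parameters. Suppose we can evaluate a function $\hat g$ with $|\hat g(S)-g(S)|\leq\min\{\delta,\varepsilon\}/3$ for all $|S|\leq k+1$. Then $n^{r-1}\poly(\Delta\varepsilon^{-1}\log n)$ operations and evaluations suffice to find, with probability at least $0.99$, a backbone $k$-tree $G$ with
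\[
D_{KL}(P\parallel P_G)\leq D^*+4\varepsilon n.
\]
\end{theorem}

\begin{proof}
We may take $\hat g(\emptyset)=0$. Since $I(X_A;X_{A'})=g(A\cup A')-g(A)-g(A')$, the function $\hat g$ gives estimates $\hat d$ with $|\hat d-d|\leq\delta$. Let $\cH$ consist of the sets $e$ with $2\leq|e|\leq r$ and $\hat d(e)>2\delta$. Members have $d(e)>\delta$, so each variable lies in at most $\Delta$ of them. The other sets of these sizes have $d(e)\leq3\delta$.

Apply Theorem~\ref{decomposition}(2) with $N=n$, $\Gamma=\Pi$, $s=k$ and $\gamma=\varepsilon/(\Delta(k\Delta+1)^k)$. Then apply Lemma~\ref{dp} with $o$ the identity, $\cE=\emptyset$ and $g_U=\hat g$.

Let $G^*$ be optimal, fix a creation order for it, and take the derivation that Lemma~\ref{existence} gives for $G^*$. For a vertex $v$, let $U_v$ be its leaf. Let $A_v$ be the connected component of $v$ in the hypergraph formed by the members of $\cH$ inside the clique $\pi(v)\cup\{v\}$. Put $A_v'=\pi(v)\setminus A_v$. By (b), $I(X_{A_v};X_{A_v'})\leq\varepsilon$. If $A_v\subseteq U_v$, the chain rule gives
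\[
\begin{split}
I(X_v;X_{\pi(v)})&=I(X_v;X_{A_v\setminus\{v\}})+I(X_v;X_{A_v'}\mid X_{A_v\setminus\{v\}})\\
&\leq I(X_v;X_{\pi(v)\cap U_v})+\varepsilon.
\end{split}
\]

If $A_v\not\subseteq U_v$, then some member $e\subseteq A_v$ of $\cH$ lies inside no leaf. It is a clique of $G^*$, so there are at most $\gamma n$ possibilities for $e$. The vertex $v$ can be reached from $\min e$ through at most $k$ members of $\cH$, which leaves at most $(k\Delta+1)^k$ possibilities for $v$. By (c), each such $v$ contributes at most $\Delta$ to $g[G^*]$, so together they contribute at most $\varepsilon n$. Summing over all vertices, we get
\[
\sum_Ug\big[G^*[U]\big]\geq g[G^*]-2\varepsilon n.
\]

The graphs $G^*[U]$ form a regular solution. By (\ref{score}), replacing $g$ with $\hat g$ changes the value of any solution by at most $2\varepsilon n/3$. So the solution found satisfies $\sum_Ug[K_U]\geq g[G^*]-4\varepsilon n$. The disjoint union of its graphs $K_U$ is a chordal spanning subgraph of its $k$-tree $G$. Proposition~\ref{info} now gives the claim.
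\end{proof}

Binary variables are {\it positively associated} if any two increasing functions of them have nonnegative covariance. They are {\it negatively associated} if increasing functions of disjoint sets of variables have nonpositive covariance. Ferromagnetic Ising models are of the first kind \cite{FKG}, and determinantal measures are of the second \cite{Lyons}.

\begin{corollary}
\label{samples}
Let $\kappa\geq2$ and $\varepsilon\in(0,1)$ be given, and let $P$ be one of the following:
\begin{itemize}
\item[\rm (1)] a Gaussian whose correlation matrix has all eigenvalues in $[1/\kappa,\kappa]$;
\item[\rm (2)] a positively associated distribution on $\{0,1\}^n$ whose covariance matrix has spectral norm at most $\kappa$;
\item[\rm (3)] any negatively associated distribution on $\{0,1\}^n$.
\end{itemize}
From $\poly(\kappa/\varepsilon)\log n$ independent samples, in time $n\,\poly(\kappa\varepsilon^{-1}\log n)$, one can find with probability at least $0.9$ a backbone $k$-tree $G$ with $D_{KL}(P\parallel P_G)\leq D^*+\varepsilon n$.
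\end{corollary}

\begin{proof}
We show that $P$ is $(2,\Delta,\delta,\varepsilon)$-sparse with $\Delta,1/\delta\leq\poly(\kappa/\varepsilon)$, and that the samples provide $\hat g$ with probability $0.99$. Theorem~\ref{learning}, with $\varepsilon/4$ in place of $\varepsilon$, then applies.

In case (1), let $R$ be the correlation matrix. We have $I(X_i;X_j)=-\frac12\ln(1-R_{ij}^2)$ and $1-R_{ij}^2\geq1/\kappa$. Hence $R_{ij}^2/2\leq I(X_i;X_j)\leq\kappa R_{ij}^2/2$. Put $\delta=\varepsilon/(12k^2\kappa^2)$ and $\Delta=\kappa^3/\delta$. Condition (a) follows from $\sum_jR_{ij}^2\leq\kappa^2$, and (c) from $g(S)=-\frac12\ln\det R_S\leq\frac12|S|\ln\kappa$. Under the hypothesis of (b), the singular values $z_i$ of $R_A^{-1/2}R_{AA'}R_{A'}^{-1/2}$ satisfy $\sum_iz_i^2\leq6k^2\kappa^2\delta=\varepsilon/2$. So
\[
I(X_A;X_{A'})=-\tfrac12\sum_i\ln(1-z_i^2)\leq\sum_iz_i^2\leq\varepsilon.
\]
All correlations are estimated within $\zeta$ from $O(\zeta^{-2}\log n)$ samples. On matrices of order at most $k+1$ with eigenvalues at least $1/(2\kappa)$, the function $\ln\det$ is $O(\kappa)$-Lipschitz in the entries. Taking $\zeta$ to be a small multiple of $\delta/\kappa$ gives $\hat g$.

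In case (3), write the covariance matrix as $V-W$, with $V$ diagonal and $W$ entrywise nonnegative with zero diagonal. It is positive semidefinite, so $|x^{T}Wx|\leq|x|^{T}W|x|\leq x^{T}Vx$, where $|x|$ is taken entrywise. Its norm is therefore at most $1/2$. Thus $\sum_j\cov(X_i,X_j)^2\leq\kappa^2$ in both binary cases.

We use that entropy on $O(1)$ outcomes changes by $O(\sqrt\zeta)$ when each probability changes by at most $\zeta$. Comparing a pair with the product of its marginals shows that $I(X_i;X_j)>\delta$ implies $|\cov(X_i,X_j)|=\Omega(\delta^2)$. So (a) and (c) hold with $\Delta=O(\kappa^2/\delta^4)$.

For (b) we use an argument of Newman \cite{Newman}. Let $f$ and $f'$ be indicators of values of $X_A$ and $X_{A'}$, and let $h=\sum_{i\in A}X_i$ and $h'=\sum_{j\in A'}X_j$. The functions $h\pm f$ and $h'\pm f'$ are increasing, so the four covariances $\cov(h\pm f,h'\pm f')$ have a common sign. Adding them in pairs gives $|\cov(f,f')|\leq|\cov(h,h')|$. Under the hypothesis of (b), Pinsker's inequality bounds the right side by $O(\sqrt\delta)$. Hence $I(X_A;X_{A'})=O(\delta^{1/4})$, and we take $\delta$ to be a small multiple of $\varepsilon^4$. Finally, Hoeffding's inequality estimates all marginal probabilities of at most $k+1$ variables within a small multiple of $\delta^2$ from $O(\delta^{-4}\log n)$ samples. The empirical total correlation then serves as $\hat g$.
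\end{proof}

\subsection{Limits on Efficiency}

Our lower bounds share one construction. Cut the backbone into $p$ intervals, called {\it strands}, and number their vertices alternately from the left and from the right. Neighboring strands are then joined at their first vertices or at their last vertices. A {\it sweep} places a token on the first vertex of each strand and advances the tokens, one step of one token at a time, to the last vertices. Make the starting vertices a clique, and join each newly entered vertex to the $p$ vertices occupied just before the step. The result is a backbone $p$-tree in which simultaneously occupied vertices form a clique.

\begin{theorem}
\label{lower}
Let $2\leq r\leq k$ and $c_0=(\ln2)/(4r)$, and let $n$ be a large multiple of $4r$. Consider randomized algorithms that access $P$ only by querying exact marginals of at most $k+1$ variables. Suppose that $P$ is promised to be binary and $(r,k,1/5,\varepsilon)$-sparse for every $\varepsilon$, and that success is required with probability $1/2$.
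\begin{itemize}
\item[\rm (1)] Finding a $k$-tree of information loss at most $D^*+c_0n$ takes $\Omega(n^{r-1})$ queries.
\item[\rm (2)] Finding a $k$-tree whose loss is within $c_0n$ of the best unconstrained $k$-tree takes $\Omega(n^r)$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
For a family $\cP$ of disjoint $r$-sets, let $P$ be uniform on the binary vectors with even parity on every member. The marginal on $S$ is determined by the members inside $S$, and $g(S)$ is $\ln2$ times their number. As $\ln2>3/5$, the promise holds. The loss of a $k$-tree is $\ln2$ times the number of members that are not cliques of it. It suffices to consider deterministic algorithms with $q$ queries against a random $\cP$.

(1) Take $r$ strands of length $2h$, where $h=n/(2r)$. Let $y_1=0$ and let $y_2,\dots,y_r$ be independent and uniform in $[h]$. For each $x\in[h]$, the family $\cP$ has a member consisting of vertex $x+y_i$ of strand $i$, for $i=1,\dots,r$. One sweep visits all members, so $D^*=0$. A successful output therefore has at least $h/2$ members as cliques.

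Each $r$-set is a member for at most one vector $y$. Consider the run in which all answers are uniform marginals. The true run differs from it for only $O(q)$ vectors $y$. Its output has $O(n)$ cliques, so it succeeds for only $O(1)$ vectors $y$. The success probability is thus $O((q+1)/h^{r-1})$.

(2) Take $r$ strands of length $h=n/r$. Let $\cP$ be a uniformly random partition into $h$ sets with one vertex in each strand. Some $k$-tree has zero loss, so a successful output again has at least $h/2$ members as cliques. Simulate the algorithm by distinct questions of the form ``is this $r$-set a member?'', and finish by asking about the $r$-cliques of the output. This takes $q'=O(q+n)$ questions.

The indices of the first $h/2$ positive answers determine $h/2$ distinct sets. Any $h/2$ given sets are all members with probability at most $((h/2)!/h!)^{r-1}\leq(2/h)^{(r-1)h/2}$. So the success probability is at most
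\[
\binom{q'}{h/2}(2/h)^{(r-1)h/2}\leq\big(3\cdot2^rq'/h^r\big)^{h/2}.
\]
This forces $q'=\Omega(n^r)$, and hence $q=\Omega(n^r)$.
\end{proof}

Finally, the exponent of $1/\varepsilon$ in Theorem~\ref{weights} is unlikely to be independent of $k$. The reduction below uses only edge weights; compare \cite{DastjerdiCai}.

\begin{proposition}
\label{clique}
Suppose one algorithm approximates $\ell^*$ within $1+\varepsilon$, for all $k$ and all edge weights in $\{0,1\}$, in time $f(k)(n/\varepsilon)^{c}$ with an absolute constant $c$. Then {\sc Clique} is fixed-parameter tractable.
\end{proposition}

\begin{proof}
With $\varepsilon=1/n^2$ the algorithm is exact. All $k$-trees on $[n]$ have the same number of edges, so it decides whether some backbone $k$-tree uses only edges of weight $1$.

Given a graph $J$, take $k-1$ strands, each listing the vertices of $J$ as {\it labels}, with a {\it blank} before, between and after them. Take one more strand consisting of a blank, a vertex $z$ and a blank. Give weight $1$ to the backbone edges. Give weight $1$ also to all pairs from different strands, except for $z$ with a blank and for two labels that are equal or nonadjacent in $J$. All other pairs have weight $0$.

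Suppose a $k$-tree uses only edges of weight $1$. A $(k+1)$-clique through $z$ contains at most one blank and at most one label per strand. So it contains $k-1$ labels, which form a clique of $J$.

Conversely, assign the vertices of a $(k-1)$-clique of $J$ to the first $k-1$ strands, and sweep as follows. Move each of their tokens in turn to the blank just before its assigned label. Step them all onto these labels, and move the last token across $z$. Step the other tokens onto the next blanks, and then move each in turn to the end. The resulting backbone $k$-tree uses only edges of weight $1$.
\end{proof}

\section{Concluding Remarks}

We have shown that, for every fixed $k$, near-optimal backbone $k$-trees can be computed in near-linear time in two settings. For nonnegative weights, the uncovered weight is approximated within $1+\varepsilon$. For distributions with sparse pairwise dependence, the information loss is approximated within $\varepsilon$ per variable. The backbone thus does more than make the optimization polynomial. By Theorems~\ref{learning} and \ref{lower}, it also saves a factor of about $n$ in the search for the dependent variables.

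The constants that depend on $k$ are very large, because of the types and the constants of section 3, and we make no claim of practical speed. Our guarantee for the information loss is additive, except in Corollary~\ref{dominant}, where the ratio depends on $\rho$. It remains open whether the information loss of a well-conditioned Gaussian can be approximated within a factor $1+\varepsilon$ with an exponent of $n$ that is independent of $k$.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{leaf}]
Let $\partial$ be the boundary of $V$. Let $S\subseteq V$ have at most $k+1$ vertices, and let $C$ be a union of maximal intervals of $V\setminus S$. There are $O(|V|^{k+1})$ such pairs. Define $\cK(S,C)$ to be the set of chordal graphs on $S\cup C$ of tree width $\leq k$ that contain the backbone edges inside $S\cup C$ and have $S$ as a clique. Their boundary is $S\cup(\partial\cap C)$. We want the best member of each type in $\cK(\emptyset,V)$.

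The only member of $\cK(S,\emptyset)$ is the clique on $S$, with score $g(S)$. If $C\neq\emptyset$, every $K\in\cK(S,C)$ falls under one of three cases.

\vspace{1mm}
\noindent{\bf Case 1}. The graph $K[C]$ is disconnected. Its components are unions of maximal intervals. So $C$ splits into nonempty sets $C_1,C_2$ such that $K=K_1\cup K_2$ with $K_i\in\cK(S,C_i)$. Here $g[K]=g[K_1]+g[K_2]-g(S)$.

\vspace{1mm}
\noindent{\bf Case 2}. Some $v\in S$ has no neighbor in $C$. Then $C$ is also a union of maximal intervals of $V\setminus(S\setminus\{v\})$, and $K$ is the union of the clique on $S$ and a graph $K_1\in\cK(S\setminus\{v\},C)$. Here $g[K]=g[K_1]+g(S)-g(S\setminus\{v\})$.

\vspace{1mm}
\noindent{\bf Case 3}. The graph $K[C]$ is connected and every vertex of $S$ has a neighbor in $C$. Take a creation order that starts with $S$, and let $x$ be the first vertex of $C$ in it. For $v\in S$, take a shortest path from $v$ to $x$ with interior in $C$. If it had an interior vertex, the latest vertex of the path would be interior. The two path neighbors of that vertex would be adjacent, and the path could be shortened. So $x$ is adjacent to all of $S$. Hence $|S|\leq k$ and $K\in\cK(S\cup\{x\},C\setminus\{x\})$.

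\vspace{1mm}
Conversely, each of the three constructions, applied to admissible pairs, yields a member of $\cK(S,C)$, because gluing along a clique preserves chordality and the bound on tree width. In each construction the type of $K$ is determined by the types of its parts, and the score of $K$ is increasing in their scores. So it suffices to keep one best graph of each type for each pair $(S,C)$. Each case refers to pairs with lexicographically smaller $(|C|,|S|)$, and each pair has $O(|V|)$ constructions to try. The total work is $\poly(|V|)$.
\end{proof}

\end{document}
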